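\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Problem}{Problem}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]

\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\rank}{rank}

\title{Denoising by Nonnegative Matrix and Tensor Factorization\\ at Large Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonnegative factorization never fits a matrix better than the truncated singular value decomposition (SVD) of the same rank. We show that the order can be reversed when the error is measured against the signal behind the data, with no separability, sparsity or uniqueness assumption. Let an $n\times n$ signal of nonnegative rank at most $r$, with root mean square entry $O(\sigma)$, be observed in Gaussian noise of level $\sigma$, and let $n^{2/3}\ll r\ll n$. With high probability, every stationary point that fits the data at least as well as the signal does is, up to a factor $1+o(1)$, at least as close to the signal as the truncated SVD. The minimax squared error is $(1+o(1))\sigma^2nr$, whereas it is at least $(2-o(1))\sigma^2nr$ for factors of arbitrary sign. For $r\ll n^{2/3}$ the larger bound holds for nonnegative factors too. For tensors of fixed order $d$, in a corresponding range of ranks, nonnegativity divides the minimax error by at least $d-o(1)$. Finally, an $n\times n\times n$ tensor with i.i.d.\ bounded, nonconstant, nonnegative entries has nonnegative rank $(1-o(1))n^2$ with high probability, three times the generic rank.
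\end{abstract}

\section{Introduction}

Low-rank models are seldom fitted in order to reproduce a data matrix. More often the data have the form
\[
A=M+W,
\]
where $M$ is a signal and $W$ is noise, and it is $M$ that one wants. When $M$ is a sum of $r$ nonnegative rank-one matrices, there are two obvious estimates. One is the truncated SVD $A_r$, which ignores signs. The other is a Nonnegative Matrix Factorization (NMF) $UV^T$ with $r$ terms \cite{LS}, which is much harder to compute.

In their study of descent methods for NMF, Ho, Van Dooren and Blondel \cite[Section 3]{HVB} rank these approximations by their distance to the data. If $U_*V_*^T$ is a global minimizer and $UV^T$ is a stationary point, then
\begin{equation}\label{chain}
\|A-A_r\|_F\le\|A-U_*V_*^T\|_F\le\|A-UV^T\|_F .
\end{equation}
By this measure the constraint is a pure loss. We ask what happens to (\ref{chain}) when distances are taken to $M$. A parameter count suggests that nothing is gained in general. The $m\times n$ matrices of rank $r$ and those of nonnegative rank $r$ form sets of the same dimension $r(m+n-r)$, and in weak noise of variance $\sigma^2$ each dimension adds $\sigma^2$ to the squared error.

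We show that this count is misleading once the rank is large compared with the strength of the signal. The effective number of parameters is then $r\max(m,n)$, as if one of the two factors were known. For a simple statement, take $m=n$, Gaussian noise, and signals whose root mean square entry is at most a fixed multiple of $\sigma$.
\begin{itemize}
\item If $n^{2/3}\ll r\ll n$, then for every such signal of nonnegative rank at most $r$, with high probability,
\[
\|M-U_*V_*^T\|_F^2\le(2+o(1))\sigma^2nr\le(1+o(1))\|M-A_r\|_F^2 .
\]
This follows from an estimate that holds at all stationary points at once (Theorems \ref{th:stat} and \ref{th:compare}).
\item In the same range the minimax squared error is $(1+o(1))\sigma^2nr$. It is at least $(2-o(1))\sigma^2nr$ if the sign constraints are dropped, and also if $r\ll n^{2/3}$ (Theorem \ref{th:minimax}).
\item For tensors of fixed order $d$ and $n^{d-4/3}\log^4n\ll r\ll n^{d-1}$, the minimax squared error is still $(1+o(1))\sigma^2nr$, against at least $(d-o(1))\sigma^2nr$ without sign constraints (Theorem \ref{th:tminimax}). The method also determines the nonnegative rank of a large random tensor to leading order (Theorem \ref{th:rank}).
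\end{itemize}
The matrix results are proved for all shapes, under a condition on two norms of $M$. The comparison of least squares NMF with the SVD at every signal is for square matrices only.

Sharp constants are known for spectral methods. For square matrices of fixed rank, Gavish and Donoho \cite{GD} give the asymptotic worst-case errors $5\sigma^2nr$ for the truncated SVD and $2\sigma^2nr$ for the best shrinkage of singular values; see \cite{DG} for minimax bounds without sign constraints. For factor models with prescribed sparsity, rates are known up to constant or logarithmic factors \cite{SJHG,SH,ZN}, which cannot detect the effect studied here. Montanari and Richard \cite{MR} obtain sharp asymptotics under nonnegativity for rank one. Experiments in which NMF denoises better than principal components are reported in \cite{KAH}. For tensors, Qi, Comon and Lim \cite{QCL} show that for $n\ge4$ every integer from $\lceil n^3/(3n-2)\rceil$ to $n^2$ is the nonnegative rank on some open set of $n\times n\times n$ tensors; see \cite{SMS} for other formats. Those results do not say which ranks are probable.

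Several known ideas enter the proofs. Nonnegativity acts as an implicit $\ell_1$ bound, as it does in nonnegative least squares \cite{SlH}. We turn this bound into a covering by random rounding, following Maurey's method \cite{Pi} and its spectral norm counterpart \cite{AM}. The sample splitting in Section \ref{sec:minimax} is taken from the theory of aggregation \cite{Ne}, and the minimax lower bounds use the van Trees inequality \cite{GL}.

Throughout, $m\ge n\ge r$. We write $s_i(X)$ for the singular values of $X$, and $\|X\|_2$, $\|X\|_*$, $\|X\|_1$ for its spectral, nuclear and entrywise $\ell_1$ norms. Inequalities between arrays are entrywise. The nonnegative rank, $\rank_+$, is the least number of nonnegative rank-one terms that sum to an array. The notation $x\ll y$ means $x/y\to0$.

Section \ref{sec:svd} treats the unconstrained approximation. Section \ref{sec:cover} describes the geometric effect of the constraint, and Section \ref{sec:stat} applies it to stationary points. Section \ref{sec:minimax} deals with the best possible error and Section \ref{sec:tensor} with tensors.

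\section{Low-rank approximation of noisy data}\label{sec:svd}

The signal $M$ is deterministic. The entries of $W$ are independent, have mean $0$ and variance $\sigma^2$, and satisfy $\E\exp(W_{ij}^2/(L\sigma)^2)\le2$ for some $L$. We speak of \emph{Gaussian noise} when they are normal. Bounded noise, which can keep $A$ nonnegative, is included, but we never need $A\ge0$. The letter $C$ denotes constants that depend only on $L$ unless stated otherwise, and that may change from line to line. \emph{In all lemmas and proofs we rescale so that $\sigma=1$.}

We use three standard estimates. For a fixed array $Z$, a fixed subspace $\cL$ with orthogonal projector $P_\cL$, and $t>0$,
\begin{align}
\Prob\big(|\ip{W}{Z}|>C\sqrt t\,\|Z\|_F\big)&\le2e^{-t},\label{F1}\\
\Prob\big(\big|\|P_\cL W\|_F-\sqrt{\dim\cL}\,\big|>C\sqrt t\big)&\le2e^{-t},\label{F2}\\
\Prob\big(\|W\|_2>C\sqrt m\big)\le2e^{-m},\qquad \E\|W\|_2&\le C\sqrt m.\label{F3}
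\end{align}
See \cite[Theorems 2.6.3 and 4.4.5]{Ve} and \cite[Theorem 2.1]{RV}. The last bound also holds, with an absolute constant $C_0$, for any matrix of size at most $m\times m$ with independent centered entries in $[-1,1]$.

We also use the projection $\Pi_K$ onto a closed convex set $K$. For $Y\in K$ it satisfies
\begin{equation}\label{proj}
\ip{Z-\Pi_KZ}{Y-\Pi_KZ}\le0,\qquad \|Z-Y\|_F^2\ge\|Z-\Pi_KZ\|_F^2+\|\Pi_KZ-Y\|_F^2 .
\end{equation}

Our first result says that the truncated SVD pays for all of its parameters, whatever the signal. For fixed rank and growing dimensions, exact formulas are given in \cite{GD}. We need a bound for all ranks.

\begin{Theorem}\label{th:svd}
Let the noise be Gaussian and let $\rank M\le r$. Then
\[
\E\|A_r-M\|_F^2\ge\sigma^2r(m+n-r).
\]
Moreover, there is a chi-square variable $\chi$ with $r(m+n-r)$ degrees of freedom such that, for each $t>0$, we have $\|A_r-M\|_F^2\ge\sigma^2(\chi-t)$ with probability at least $1-e^{-t}$.
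\end{Theorem}

\begin{proof}
Put $R=A-A_r$ and $\zeta=\ip MR$. Since $\ip AR=\|R\|_F^2$,
\[
\|A_r-M\|_F^2=\|W-R\|_F^2=\|W\|_F^2-\|R\|_F^2+2\zeta .
\]
After an orthogonal change of basis, only the first $r$ columns of $M$ are nonzero. Split $W=(W_1\ W_2)$ accordingly, and let $P$ project onto the span of the first $r$ columns of $A$. Then $P$ has rank $r$ almost surely and is independent of $W_2$. Comparing $A_r$ with $PA$ gives $\|R\|_F\le\|(I-P)W_2\|_F$. Hence
\[
\|W\|_F^2-\|R\|_F^2\ge\|W_1\|_F^2+\|PW_2\|_F^2=:\chi,
\]
and $\chi$ has the stated law.

To control $\zeta$, consider the involution $\Phi(A)=A_r-R$, defined almost everywhere. It preserves the standard Gaussian measure. Indeed, under that measure the left orthogonal factor of the SVD can be taken Haar distributed and independent of the other two factors, and $\Phi$ changes the signs of its last $m-r$ columns. The law of $A$ has density $f(A)=\exp(\ip MA-\frac12\|M\|_F^2)$ with respect to this measure. The map $\Phi$ changes the sign of $\zeta$, and $f(\Phi(A))=e^{-2\zeta}f(A)$. For $s\ge0$ we therefore have
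\[
\Prob(\zeta<-s)=\E\big[e^{-2\zeta}\mathbf 1_{\zeta>s}\big]\le e^{-2s}\,\Prob(\zeta>s).
\]
Thus $\E\zeta\ge0$ and $\Prob(2\zeta<-t)\le e^{-t}$.
\end{proof}

\section{Nonnegativity constraint}\label{sec:cover}

We now turn to the constrained problem.

\begin{Problem}[NMF]
Minimize $\frac12\|A-UV^T\|_F^2$ over $U\in\R_+^{m\times r}$ and $V\in\R_+^{n\times r}$.
\end{Problem}

\begin{Definition}[Stationary point]
A feasible pair $(U,V)$ with product $S=UV^T$ is stationary if
\begin{equation}\label{kkt}
\ip{S-A}{(U'-U)V^T+U(V'-V)^T}\ge0\qquad\text{for all }U'\ge0,\ V'\ge0 .
\end{equation}
We then also call $S$ a stationary point.
\end{Definition}

In terms of the columns $u_t$ and $v_t$, condition (\ref{kkt}) says that $(S-A)v_t\ge0$, $(S-A)^Tu_t\ge0$ and $u_t^T(S-A)v_t=0$ for all $t$. These conditions survive if we rescale $(u_t,v_t)$ without changing $u_tv_t^T$, or set both vectors to zero when one of them is zero. We may therefore assume that a pair is \emph{balanced}, meaning that $\|u_t\|_1=\|v_t\|_1$ for all $t$.

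We measure the strength of a matrix by the quadratic and arithmetic means of its first $r$ singular values, in units of $\sigma\sqrt m$.

\begin{Definition}[Signal classes]
For $a,b\ge1$, let
\begin{align*}
\cS(a,b)&=\{S:\ \rank S\le r,\ \ \|S\|_F\le a\sigma\sqrt{mr},\ \ \|S\|_*\le b\sigma r\sqrt m\},\\
\cN(a,b)&=\{S\in\cS(a,b):\ \rank_+S\le r\}.
\end{align*}
\end{Definition}

The decisive quantity will be $ab/\sqrt r$. It is small in two familiar cases. If the singular values are $O(\sigma\sqrt m)$, as in the spiked model of \cite{GD}, it is enough that $r$ be large, whatever $m$ and $n$ are. If the root mean square entry is at most $B\sigma$ with $B\ge1$, we can take $a=b=B\sqrt{n/r}$, and the condition becomes $r\gg(B^2n)^{2/3}$.

The next lemma covers $\cN(a,b)$ by few pieces, each of which is almost flat and has dimension little more than $mr$. From here to the end of Section \ref{sec:minimax} we write $k=mr$.

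\begin{Lemma}\label{le:cover}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $0<\delta\le\frac12$, let $ab\le c_0\delta^{11}\sqrt r$, and put $\rho=\delta^{3/2}b^{-1/2}m^{1/4}$. Then there is a set $\mathcal G$ of at most $e^{\delta^2k}$ nonnegative pairs $(\tilde U,\tilde V)$ such that:
\begin{enumerate}
\item[(i)] Every balanced nonnegative pair with product in $\cN(a,b)$ can be written as $(\tilde U+X,\tilde V+Y)$ with $(\tilde U,\tilde V)\in\mathcal G$ and $\|X\|_2,\|Y\|_2\le\rho$.
\item[(ii)] For each pair in $\mathcal G$ there is a subspace $\cL$ of dimension at most $(1+\delta)k$ with this property. If $\Delta=X\tilde V^T+\tilde UY^T$ with $\|X\|_2,\|Y\|_2\le2\rho$, then for every matrix $Z$,
\begin{equation}\label{flat}
\ip Z\Delta\le\|P_\cL Z\|_F\big(\|\Delta\|_F+8\delta\sqrt k\big)+8\delta r\sqrt m\,\|Z\|_2 .
\end{equation}
\end{enumerate}
\end{Lemma}

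\begin{proof}
Let $(U,V)$ be balanced, with $S=UV^T\in\cN(a,b)$. Nonnegative terms cannot cancel, so
\[
\sum_t\|u_t\|_1\|v_t\|_1=\|S\|_1\le m\|S\|_F\le ma\sqrt k .
\]
By Cauchy--Schwarz, $\|U\|_1=\|V\|_1\le(rma\sqrt k)^{1/2}=a^{1/2}k^{3/4}$.

Put $h=\rho/(3C_0\sqrt m)$. Round the entries of $U$ independently to one of the two neighboring multiples of $h$, with probabilities that preserve the mean. The result $\tilde U$ is nonnegative, $\E\|\tilde U-U\|_2\le\rho/3$, and $\E\|\tilde U\|_1=\|U\|_1$. By Markov's inequality, some outcome has $\|\tilde U-U\|_2\le\rho$ and $\|\tilde U\|_1\le3\|U\|_1$. Do the same for $V$, and let $\mathcal G$ be the set of pairs obtained in this way. Then (i) holds.

The number of nonnegative integer vectors of length $x$ with sum at most an integer $y$ is
\[
\binom{x+y}{y}=\sum_j\binom xj\binom yj\le\sum_j\frac{(xy)^j}{j!^2}\le e^{2\sqrt{xy}} .
\]
Here $(\tilde U,\tilde V)/h$ has at most $2k$ entries, and their sum is at most
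\[
6a^{1/2}k^{3/4}/h=18C_0\,\delta^{-3/2}\,(ab/\sqrt r)^{1/2}\,k\le\delta^4k/8
\]
when $c_0$ is small enough. Hence $|\mathcal G|\le e^{\delta^2k}$.

For (ii), fix $(\tilde U,\tilde V)\in\mathcal G$ and a pair $(U,V)$ from which it came. Put $\tau=2(b/\delta)^{1/2}m^{1/4}$, so that $\rho\le\tau/2$ and $\rho\tau=2\delta\sqrt m$. Let $p$ and $q$ be the numbers of singular values of $\tilde U$ and $\tilde V$ that exceed $\tau$. Then $U$ multiplies lengths by at least $\tau/2$ on a $p$-dimensional subspace of $\R^r$, and $V^T$ does so on a $q$-dimensional subspace of $\R^n$. The image of the second subspace meets the first in dimension at least $p+q-r$. So $S$ has at least $p+q-r$ singular values that are at least $\tau^2/4=b\sqrt m/\delta$. The bound on $\|S\|_*$ now gives
\[
p+q\le(1+\delta)r .
\]
Let $P$ and $Q$ project onto the first $p$ left singular vectors of $\tilde U$ and the first $q$ of $\tilde V$. Let $\cL$ consist of all matrices $Z_1Q+PZ_2$. Its dimension is at most $mq+np\le(1+\delta)k$. We have $\Delta-\Gamma\in\cL$, where
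\[
\Gamma=X\tilde V^T(I-Q)+(I-P)\tilde UY^T .
\]
Both terms of $\Gamma$ have rank at most $r$ and spectral norm at most $2\rho\tau$. Thus $\|\Gamma\|_F\le8\delta\sqrt k$ and $\|\Gamma\|_*\le8\delta r\sqrt m$. Writing $\ip Z\Delta=\ip{P_\cL Z}{\Delta-\Gamma}+\ip Z\Gamma$ gives (\ref{flat}).
\end{proof}

To each pair in $\mathcal G$ we attach the compact convex set
\begin{equation}\label{cell}
K=\big\{\tilde U\tilde V^T+X\tilde V^T+\tilde UY^T:\ \tilde U+X\ge0,\ \ \tilde V+Y\ge0,\ \ \|X\|_2,\|Y\|_2\le\rho\big\}.
\end{equation}
A point of $K$ differs from the nonnegative factorization $(\tilde U+X)(\tilde V+Y)^T$ only by $XY^T$. Since $\rho^2\le\delta^3\sqrt m$, this difference is small:
\begin{equation}\label{second}
\|XY^T\|_F\le\delta^3\sqrt k,\qquad\|XY^T\|_*\le\delta^3r\sqrt m\qquad\text{whenever }\|X\|_2,\|Y\|_2\le\rho .
\end{equation}

\section{Error at a stationary point}\label{sec:stat}

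For any matrix $S$, the distances to the signal and to the data are related by
\begin{equation}\label{identity}
\|S-M\|_F^2=\|A-S\|_F^2-\|W\|_F^2+2\ip W{S-M}.
\end{equation}
The last term measures how much noise $S$ has absorbed. We bound it at every stationary point, including saddle points and poor local minima. In this result the signal need not be nonnegative or of low rank.

\begin{Theorem}\label{th:stat}
For every $\varepsilon\in(0,\frac14)$ there is $\theta=\theta(\varepsilon,L)>0$ with the following property. Suppose that a rank-$r$ truncated SVD $M_r$ of $M$ lies in $\cS(a,b)$, where $ab\le\theta\sqrt r$. Then, with probability at least $1-8e^{-m}$, every stationary point $S$ satisfies
\[
\ip W{S-M}\le\max\big\{(1+\varepsilon)\sigma^2mr,\ \varepsilon\|S-M\|_F^2\big\}.
\]
\end{Theorem}

\begin{proof}
Let $\delta\in(0,\frac12]$ be chosen at the end, and take $\theta\le c_0\delta^{12}/16$. Then Lemma \ref{le:cover} applies to $\cN(4a/\sqrt\delta,4b/\sqrt\delta)$. Also $r\ge\theta^{-2}$, so $\delta^2k\ge m$. For each set $K$ in (\ref{cell}) put $M_K=\Pi_KM$, which is deterministic. Apply (\ref{F3}), then (\ref{F1}) with $t=m$, and then (\ref{F1}) and (\ref{F2}) with $t=2\delta^2k$ and a union bound over $\mathcal G$. With probability at least $1-8e^{-m}$ we obtain
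\begin{align}
\|W\|_2&\le C\sqrt m, & |\ip W{M-M_r}|&\le C\sqrt m\,\|M-M_r\|_F,\label{ev1}\\
\|P_\cL W\|_F&\le(1+C\delta)\sqrt k, & |\ip W{M_K-M}|&\le C\delta\sqrt k\,\|M_K-M\|_F,\label{ev2}
\end{align}
where (\ref{ev2}) holds for every pair in $\mathcal G$. We work on this event.

Let $S=UV^T$ be stationary with $(U,V)$ balanced, and put $D=\|S-M\|_F$. By the Eckart--Young theorem, $\|M-M_r\|_F\le D$. Hence
\begin{equation}\label{near}
\|S-M_r\|_F\le2D,\qquad\|S-M_r\|_*\le2\sqrt{2r}\,D .
\end{equation}
With (\ref{ev1}) this gives $\ip W{S-M}\le C\sqrt k\,D$. If $D>\sqrt{k/\delta}$, the right side is at most $C\sqrt\delta\,D^2$.

Now suppose that $D\le\sqrt{k/\delta}$. By (\ref{near}), $S\in\cN(4a/\sqrt\delta,4b/\sqrt\delta)$. Write $U=\tilde U+X$ and $V=\tilde V+Y$ as in Lemma \ref{le:cover}(i), and let $K$ be the corresponding set. Then $S'=S-XY^T$ lies in $K$. Let $(X_0,Y_0)$ represent $M_K$ in (\ref{cell}), and put
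\[
\Delta=S'-M_K=(X-X_0)\tilde V^T+\tilde U(Y-Y_0)^T .
\]
By (\ref{proj}) and (\ref{second}),
\begin{equation}\label{sizes}
\max\{\|\Delta\|_F,\|M_K-M\|_F\}\le\|S'-M\|_F\le2\sqrt{k/\delta},\qquad\|\Delta\|_F^2\le\ip{S'-M}\Delta .
\end{equation}

We test stationarity against the feasible pair $(\tilde U+X_0,\tilde V+Y_0)$. Condition (\ref{kkt}) becomes
\[
\ip{S-M-W}{\Delta+\Xi}\le0,\qquad\Xi=(X-X_0)Y^T+X(Y-Y_0)^T .
\]
By (\ref{second}), $\|\Xi\|_F\le4\delta^3\sqrt k$ and $\|\Xi\|_*\le4\delta^3r\sqrt m$. Combining this with (\ref{sizes}) and (\ref{ev1}) gives
\begin{align}
\|\Delta\|_F^2&\le\ip{S-M}\Delta+\|XY^T\|_F\|\Delta\|_F\nonumber\\
&\le\ip W\Delta+\|W\|_2\|\Xi\|_*+D\|\Xi\|_F+\|XY^T\|_F\|\Delta\|_F\nonumber\\
&\le\ip W\Delta+C\sqrt\delta\,k .\label{one}
\end{align}
On the other hand, (\ref{flat}), (\ref{ev1}), (\ref{ev2}) and (\ref{sizes}) give
\begin{equation}\label{two}
\ip W\Delta\le\sqrt k\,\|\Delta\|_F+C\sqrt\delta\,k\le\tfrac12k+\tfrac12\|\Delta\|_F^2+C\sqrt\delta\,k .
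\end{equation}
Substituting (\ref{one}) into (\ref{two}) yields $\ip W\Delta\le(1+C\sqrt\delta)k$. Finally,
\[
\ip W{S-M}=\ip W\Delta+\ip W{XY^T}+\ip W{M_K-M}\le(1+C\sqrt\delta)k ,
\]
where we used (\ref{second}) and (\ref{ev1}) for the second term, and (\ref{ev2}) and (\ref{sizes}) for the third. It remains to choose $\delta$ so that $C\sqrt\delta\le\varepsilon$ in both cases.
\end{proof}

We can now compare the two approximations in (\ref{chain}) by their distance to the signal.

\begin{Theorem}\label{th:compare}
Let $\varepsilon\in(0,\frac14)$, let $\theta=\theta(\varepsilon,L)$ be small enough, and let $M\in\cN(a,b)$ with $ab\le\theta\sqrt r$. With probability at least $1-Ce^{-m}$, the following holds for every stationary point $S$ with $\|A-S\|_F\le\|A-M\|_F$, and in particular for every global minimizer:
\[
\|S-M\|_F^2\le2(1+\varepsilon)\sigma^2mr .
\]
If moreover the noise is Gaussian, $m=n$ and $r\le\varepsilon n$, then also
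\[
\|S-M\|_F^2\le(1+3\varepsilon)\|A_r-M\|_F^2 .
\]
\end{Theorem}

\begin{proof}
By (\ref{identity}), $\|S-M\|_F^2\le2\ip W{S-M}$. Since $2\varepsilon<1$, the first claim follows from Theorem \ref{th:stat}. For the second, apply Theorem \ref{th:svd} with $t=n$ and bound $\chi$ by (\ref{F2}). With probability at least $1-3e^{-n}$,
\[
\|A_r-M\|_F^2\ge r(2n-r)-Cn\sqrt r\ge2(1-\varepsilon)nr,
\]
because $r\ge\theta^{-2}$. Now use $(1+\varepsilon)/(1-\varepsilon)\le1+3\varepsilon$.
\end{proof}

\textbf{Remark 1}: A descent method may stop at a point that fits worse than $M$. Theorem \ref{th:stat} still bounds its error in terms of the observed residual. By (\ref{F2}) with $t=r$, we have $\|W\|_F^2\ge\sigma^2(mn-\varepsilon mr)$ when $\theta$ is small. So, with probability at least $1-10e^{-r}$, every stationary point satisfies
\[
(1-2\varepsilon)\|S-M\|_F^2\le\|A-S\|_F^2-\sigma^2mn+(2+3\varepsilon)\sigma^2mr .
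\]
This has the form of Mallows' $C_p$, with $mr$ in place of the number of parameters.

\textbf{Remark 2}: Least squares NMF can be better than the SVD by a factor of two. In the setting of Theorem \ref{th:compare}, let $M=U_0V_0^T$ with $V_0\ge0$ of rank $r$. Suppose that $U_1=AV_0(V_0^TV_0)^{-1}$ is nonnegative. The residual of the feasible point $U_1V_0^T$ is $W$ minus its projection onto a fixed subspace of dimension $mr$. By (\ref{F2}), its squared norm is at most $\|W\|_F^2-(1-\varepsilon)\sigma^2mr$ with high probability. Then (\ref{identity}) and Theorem \ref{th:stat} give
\[
\|U_*V_*^T-M\|_F^2\le(1+3\varepsilon)\sigma^2mr .
\]
For example, let $V_0$ be the indicator matrix of $r$ equal groups of columns, let $U_0$ have entries in $[\sigma,B\sigma]$ with $B$ fixed, and let $n^{2/3}\ll r\ll n/\log m$. The entries of $U_1-U_0$ are averages of $n/r$ noise entries, so $U_1\ge0$ with high probability by (\ref{F1}).

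\section{The best possible error}\label{sec:minimax}

In this section the noise is Gaussian and $\sigma$ is known. For a class $\mathcal C$ of signals, the minimax error is
\[
\cR(\mathcal C)=\inf_{\hat M}\ \sup_{M\in\mathcal C}\ \E\|\hat M(A)-M\|_F^2 .
\]
We allow randomized estimators, which by Jensen's inequality does not change $\cR$. Two standard tools are needed. Both apply to arrays of any shape, and we include their short proofs.

\begin{Lemma}\label{le:select}
Let $(f_c)$ be a family of at most $e^\Lambda$ estimators, with $\Lambda\ge1$, and let $0<\gamma\le1$. Put $A'=A+\gamma Z$, where $Z$ is an independent copy of $W$. There is a randomized estimator $\hat M$, always equal to one of the $f_c(A')$, such that for all $M$ and $c$,
\[
\big(\E\|\hat M-M\|_F^2\big)^{1/2}\le\big(\E\|f_c(A')-M\|_F^2\big)^{1/2}+C\sqrt\Lambda/\gamma .
\]
\end{Lemma}

\begin{proof}
The array $A''=A-Z/\gamma$ has noise $W''=W-Z/\gamma$, which is independent of $A'$. Put $F_c=f_c(A')$ and let $\hat M$ be an $F_c$ closest to $A''$. For fixed $c$,
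\[
\|\hat M-M\|_F^2-\|F_c-M\|_F^2\le2\langle W'',\hat M-F_c\rangle\le2\xi\big(\|\hat M-M\|_F+\|F_c-M\|_F\big),
\]
where $\xi$ is the largest of the ratios $|\ip{W''}{F_{c'}-F_c}|/\|F_{c'}-F_c\|_F$, with $0/0=0$. Thus $\|\hat M-M\|_F\le\|F_c-M\|_F+2\xi$. Given $A'$, the variable $\xi$ is the largest absolute value of at most $e^\Lambda$ centered Gaussians of variance at most $2/\gamma^2$. Hence $\E\xi^2\le C\Lambda/\gamma^2$.
\end{proof}

\begin{Lemma}\label{le:vt}
Let $I$ be an interval of length $\lambda$, equipped with the translate to $I$ of the density $\frac2\lambda\sin^2(\pi x/\lambda)$ on $[0,\lambda]$. Let $x_1,\dots,x_\nu$ be independent with this density. Let $M(x)$ be an array of polynomials in which each $x_i$ occurs as an entry. If $\|\partial M/\partial x_i\|_F^2\le1+\eta$ on $I^\nu$ for all $i$, then
\[
\cR(\mathcal C)\ge\nu\Big(\frac1{1+\eta+4\pi^2/\lambda^2}-\lambda^2\,\Prob\big(M(x)\notin\mathcal C\big)\Big).
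\]
\end{Lemma}

\begin{proof}
Given $\hat M$, let $\hat x_i$ be the appropriate entry of $\hat M$, projected onto $I$. Then $\|\hat x-x\|_2^2$ is at most $\|\hat M-M(x)\|_F^2$ and also at most $\nu\lambda^2$. The van Trees inequality \cite{GL} states that the Bayes squared error for a scalar parameter is at least the reciprocal of the sum of the mean Fisher information of the model and the Fisher information of the prior. Given the other coordinates, the first is at most $1+\eta$ and the second is $4\pi^2/\lambda^2$. Sum over $i$, and split the expectation according to whether $M(x)\in\mathcal C$.
\end{proof}

\begin{Theorem}\label{th:minimax}
Consider a sequence of problems with $r/m\to0$ and $a\ge b\to\infty$.
\begin{enumerate}
\item[(i)] If $ab/\sqrt r\to0$, then $\cR(\cN(a,b))=(1+o(1))\sigma^2mr$. This is attained by a randomized estimator whose output is a nonnegative factorization with $r$ terms.
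\item[(ii)] If $ab/\sqrt r\to\infty$, then $\cR(\cN(a,b))\ge(1-o(1))\sigma^2(m+n)r$.
\item[(iii)] Whatever the size of $ab/\sqrt r$, we have $\cR(\cS(a,b))\ge(1-o(1))\sigma^2(m+n)r$.
\end{enumerate}
\end{Theorem}

\begin{proof}
For the upper bound in (i), let $\delta\to0$ slowly enough that Lemma \ref{le:cover} applies, and put $\gamma=\sqrt\delta$. For each set $K$, let $(X,Y)$ be the representation of $\Pi_KA'$ in (\ref{cell}) with least Frobenius norm, and define
\[
f_K(A')=(\tilde U+X)(\tilde V+Y)^T .
\]
Given $M\in\cN(a,b)$, Lemma \ref{le:cover}(i) and (\ref{second}) provide a set $K$ and a point $M'\in K$ with $\|M-M'\|_F\le\delta\sqrt k$. Put $W'=A'-M$, $\Delta=\Pi_KA'-M'$ and $\omega=\|P_\cL W'\|_F$. By (\ref{proj}) and (\ref{flat}),
\[
\|\Delta\|_F^2\le\ip{A'-M'}\Delta\le(\omega+\delta\sqrt k)\|\Delta\|_F+8\delta\big(\omega\sqrt k+r\sqrt m\,\|W'\|_2\big).
\]
It follows that $\|\Delta\|_F^2\le(\omega+\delta\sqrt k)^2+16\delta(\omega\sqrt k+r\sqrt m\|W'\|_2)$. Since $\E\omega^2\le(1+\delta)^2k$, we get $\E\|\Delta\|_F^2\le(1+C\delta)k$. By (\ref{second}), $\|f_K(A')-M\|_F\le\|\Delta\|_F+2\delta\sqrt k$. Lemma \ref{le:select} with $\Lambda=\delta^2k$ now gives an estimator with error at most $(1+C\sqrt\delta)k$.

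For the lower bounds we apply Lemma \ref{le:vt} with $\lambda$ fixed, and let $\lambda\to\infty$ afterwards. In (i), take $M=(X\ 0)$ with $X\in[0,\lambda]^{m\times r}$. This lies in $\cN(a,b)$ once $b\ge\lambda$, and we have $\nu=mr$ and $\eta=0$.

For (ii) and (iii), put $g=b\sqrt m/2$ and
\begin{equation}\label{cross}
M=\begin{pmatrix}gI_r\\X\end{pmatrix}\begin{pmatrix}I_r\\Y/g\end{pmatrix}^T=\begin{pmatrix}gI_r&Y^T\\X&XY^T/g\end{pmatrix}.
\end{equation}
The parameters are the $\nu=(m+n-2r)r$ entries of $X$ and $Y$. If they are bounded by $\lambda$ in absolute value, we can take $\eta=m\lambda^2/g^2=4\lambda^2/b^2$, which tends to zero.

In (ii), take $I=[0,\lambda]$, so that both factors are nonnegative. Since $\|XY^T\|_F\le\|XY^T\|_*\le\|X\|_F\|Y\|_F\le\lambda^2k$, we have
\[
\frac{\|M\|_F}{\sqrt k}\le\frac b2+2\lambda+\frac{2\lambda^2\sqrt r}b,\qquad
\frac{\|M\|_*}{r\sqrt m}\le\frac b2+2\lambda+\frac{2\lambda^2}b .
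\]
As $\sqrt r/b=o(a)$, all these matrices eventually lie in $\cN(a,b)$.

In (iii), take $I=[-\lambda/2,\lambda/2]$. The entries are now centered, so
\[
\E\|XY^T/g\|_F^2\le mnr\lambda^4/g^2\le4\lambda^4k/b^2 .
\]
With probability tending to one we then have $\|M\|_F\le b\sqrt k$, which implies $M\in\cS(a,b)$.
\end{proof}

The family (\ref{cross}) shows where the threshold comes from. To carry information in both factors, one must accept the block $XY^T/g$. With signs, its $r$ terms largely cancel. Without signs they add up, and they fit within the allowed norm only when $ab$ is at least of order $\sqrt r$.

\textbf{Remark 3}: Combine Theorem \ref{th:minimax}(i) with Theorem \ref{th:svd}. At \emph{every} signal in $\cN(a,b)$, the mean squared error of our estimator is at most $m/(m+n)+o(1)$ times that of the truncated SVD. The estimator searches through $\mathcal G$, so it is not a polynomial time method.

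\section{Nonnegative Tensor Factorization}\label{sec:tensor}

Let $T=M+W$ be an $n\times\dots\times n$ tensor of order $d$, with $n\ge2$ and $d\ge3$, and put $N=n^d$. The noise is as in Section \ref{sec:svd}. A nonnegative tensor is the sum of its $N/n$ fibers in one direction, so we take $1\le r\le N/n$. The tensors with $\rank_+\le r$ form a closed set \cite{LC}, and hence best approximations exist. We put
\[
y=N/r\ge n,\qquad H=r\,y^{3/4}\log^2y\,\log(dn).
\]
Note that $2H\ge N^{3/4}$. For fixed $d$, we have $H\ll nr$ as soon as $r\gg n^{d-4/3}\log^4n$. In this section $C$ may also depend on the bound $B$ below, but not on $n$, $d$ or $r$.

\subsection{Sampling the factors}

A rank-one term has $d$ vectors. We keep one of them and replace the others by empirical samples, which can be described cheaply.

\begin{Lemma}\label{le:sample}
For each $B>0$ there is a family of at most $e^{CH}$ polyhedral cones, each of dimension at most $nr$ and made of tensors with $\rank_+\le r$, with the following property. If $\rank_+S\le r$ and $\|S\|_F\le B\sqrt N$, then there is a random tensor $\tilde S$ with
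\[
\rank_+\tilde S\le r,\qquad\E\tilde S=S,\qquad\E\|\tilde S-S\|_F^2\le CH,
\]
which lies in one of the cones with probability at least $3/4$.
\end{Lemma}

\begin{proof}
Write $S=\sum_{t=1}^rS_t$ with nonnegative terms of rank at most one, and put $y_t=n+\|S_t\|_F^2+\|S_t\|_1$. By nonnegativity, $\sum\|S_t\|_F^2\le\|S\|_F^2$ and $\sum\|S_t\|_1=\|S\|_1\le BN$. Hence $\sum y_t\le Cry$. The function $\varphi(x)=x^{3/4}\log^2x$ satisfies $\varphi(x)\le C\varphi(y)(1+x/y)$ for $x,y\ge2$, so
\begin{equation}\label{budget}
\sum_t\varphi(y_t)\le Cr\varphi(y).
\end{equation}

For a nonzero vector $u\ge0$, let $\kappa(u)=\|u\|_1^2/\|u\|_2^2\in[1,n]$. An \emph{$s$-sample} of $u$ is the vector $\tilde u=\frac{\|u\|_1}s\sum_{i=1}^se_{\iota_i}$, where the indices $\iota_i$ are drawn independently with probabilities $u/\|u\|_1$. Then
\begin{equation}\label{moment}
\E\tilde u=u,\qquad\|\tilde u\|_1=\|u\|_1,\qquad\E\|\tilde u\|_2^2=\|u\|_2^2\Big(1+\frac{\kappa(u)-1}s\Big).
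\end{equation}
We modify the nonzero terms $S_t=u_1\otimes\dots\otimes u_d$ independently of each other, in two steps.

\emph{Step 1.} While the squared norm of the term is less than $1/n$ and an untreated vector remains, replace the next vector $u_j$ by a $1$-sample. Each replacement multiplies the squared norm by $\kappa(u_j)\le n$. Let $F$ be the final norm and let $\kappa_j$ be the final values of $\kappa$. These numbers are not random. Either $F^2\ge1/n$ or all $\kappa_j$ equal $1$. In both cases,
\[
F^2\le\|S_t\|_F^2+1\le y_t,\qquad\prod_j\kappa_j=\|S_t\|_1^2/F^2\le y_t^3 .
\]
Thus $\sum_j\log\kappa_j\le\ell_t:=3\log y_t$.

\emph{Step 2.} Keep one vector with the largest $\kappa_j$. Replace the others by independent $s_t$-samples, where $s_t=\lceil\ell_ty_t^{3/4}\rceil$. Call the result $\tilde S_t$ and put $\tilde S=\sum\tilde S_t$. Both steps preserve the mean.

We bound the variance first. By (\ref{moment}),
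\[
\E\|\tilde S_t\|_F^2-F^2=F^2\sum_{J\ne\emptyset}\ \prod_{j\in J}\frac{\kappa_j-1}{s_t},
\]
where $J$ runs over sets of modes sampled in Step 2. The kept mode has the largest $\kappa_j$, and all $\kappa_j\ge1$. So for $|J|=l$,
\[
F^2\prod_{j\in J}\kappa_j\le F^2\big(\|S_t\|_1^2/F^2\big)^{l/(l+1)}\le y_t^{(2l+1)/(l+1)} .
\]
We also have $\kappa-1\le\kappa\log\kappa$ and $\sum_{|J|=l}\prod_{j\in J}\log\kappa_j\le\ell_t^l/l!$. Therefore
\[
\E\|\tilde S_t\|_F^2-F^2\le\sum_{l\ge1}\frac1{l!}\,y_t^{\frac{2l+1}{l+1}-\frac{3l}4}\le2y_t^{3/4}.
\]
Hence $\E\|\tilde S_t-S_t\|_F^2\le3y_t^{3/4}$. Independence and (\ref{budget}) give $\E\|\tilde S-S\|_F^2\le CH$.

Next we describe the outcome. The \emph{center} of a term is a $d$-tuple that records a largest coordinate of each vector after Step 1. Up to scale, the vectors sampled in Step 2 are determined by the center, the kept mode, the number $s_t$, and the number of draws at each index away from the center in each mode. Zero terms receive an arbitrary center and mode, with $s_t=1$ and no such draws. Since $\|u\|_\infty/\|u\|_1\ge1/\kappa(u)$, a draw in mode $j$ misses the center with probability at most $1-1/\kappa_j\le\log\kappa_j$. So term $t$ has at most $s_t\ell_t$ misses on average. By (\ref{budget}) and Markov's inequality, with probability at least $3/4$ the sum of all $s_t$ and all misses is at most $q=\lceil Cr\varphi(y)\rceil$, where we may assume $q\ge r$.

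It remains to count these descriptions. The order of the terms is irrelevant, so we sort them by center and kept mode. There are at most $\binom{dN+r}r\le(e(1+dy))^r$ sorted lists. The other data form a nonnegative integer vector of length at most $r(dn+1)$ and sum at most $q$, for which there are at most $(e(dn+2))^q$ choices. The total is at most $e^{CH}$. For each description, let the $r$ kept vectors range over $\R_+^n$. This gives a cone with $nr$ generators that has the required properties.
\end{proof}

\subsection{Approximation error}

\begin{Theorem}\label{th:tensor}
Let $\|M\|_F\le B\sigma\sqrt N$. With probability at least $1-6e^{-N^{3/4}}$, every best approximation $S$ of $T$ with $\rank_+S\le r$ satisfies
\begin{equation}\label{tfit}
\|T-S\|_F^2\ge\|W\|_F^2-\sigma^2\big(\sqrt{nr}+C\sqrt H\big)^2 ,
\end{equation}
and, if $\rank_+M\le r$, also
\begin{equation}\label{terr}
\|S-M\|_F\le\sigma\big(\sqrt{2nr}+C\sqrt H\big).
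\end{equation}
\end{Theorem}

\begin{proof}
By (\ref{F2}), $\|T\|_F\le(B+C)\sqrt N$ with probability at least $1-2e^{-N}$. Take the cones of Lemma \ref{le:sample} for this bound, and put $M_K=\Pi_KM$ for each cone $K$. By (\ref{F1}), (\ref{F2}) and a union bound, with probability at least $1-4e^{-2H}$ every cone satisfies
\[
\|P_{\operatorname{span}K}W\|_F\le\omega:=\sqrt{nr}+C\sqrt H,\qquad|\ip W{M_K-M}|\le\xi\|M_K-M\|_F,\quad\xi:=C\sqrt H .
\]
Fix $W$ with these properties. Optimality under scaling gives $\|S\|_F^2=\ip TS$, as in \cite[Section 3]{HVB}. So $\|S\|_F\le\|T\|_F$ and the lemma applies to $S$.

The random variables $\|T-\tilde S\|_F^2-\|T-S\|_F^2$ and $\|\tilde S-S\|_F^2$ are nonnegative and have the same mean, which is at most $CH$. By Markov's inequality, some outcome $\tilde S$ lies in a cone $K$ and makes both at most $CH$. Let $\hat S=\Pi_KT$. By the optimality of $S$ and (\ref{proj}),
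\[
\|T-S\|_F^2\le\|T-\hat S\|_F^2\le\|T-\tilde S\|_F^2-\|\hat S-\tilde S\|_F^2 .
\]
Hence $\|\hat S-S\|_F\le C\sqrt H$ and $\|T-\hat S\|_F^2\le\|T-S\|_F^2+CH$.

Put $\Delta=\hat S-M_K$ and $\beta=\|M_K-M\|_F$. Adding the first inequality of (\ref{proj}) for $T$ and for $M$ gives $\|\Delta\|_F^2\le\ip W\Delta\le\omega\|\Delta\|_F$, so $\|\Delta\|_F\le\omega$. The second gives $\|\hat S-M\|_F^2\ge\|\Delta\|_F^2+\beta^2$. By (\ref{identity}),
\[
\|T-\hat S\|_F^2-\|W\|_F^2\ge\|\hat S-M\|_F^2-2\omega\|\Delta\|_F-2\xi\beta\ge-\omega^2-\xi^2,
\]
which proves (\ref{tfit}). If $\rank_+M\le r$, then $\|T-S\|_F\le\|W\|_F$, so the left side is at most $CH$. In that case
\[
\|\hat S-M\|_F^2\le2\omega^2+2\xi\|\hat S-M\|_F+CH,
\]
and (\ref{terr}) follows.
\end{proof}

The leading term in (\ref{terr}) does not involve $d$, although the factors have $dnr$ entries. The next theorem shows that this is due to the sign constraints.

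\begin{Theorem}\label{th:tminimax}
Fix $d\ge3$ and $B>0$. Let the noise be Gaussian, and let $n\to\infty$ with $n^{d-4/3}\log^4n\ll r\ll n^{d-1}$. Among the tensors with $\|M\|_F\le B\sigma\sqrt N$, let $\cN$ be the set of those with $\rank_+M\le r$, and $\cS$ the set of those with real rank at most $r$. Then
\[
\cR(\cN)=(1+o(1))\sigma^2nr,\qquad\cR(\cS)\ge(d-o(1))\sigma^2nr .
\]
\end{Theorem}

\begin{proof}
By Lemma \ref{le:sample} and Markov's inequality, each $M\in\cN$ is within $C\sqrt H$ of one of the cones $K$. As in the previous proof, $\|\Pi_K(M+W')-\Pi_KM\|_F\le\|P_{\operatorname{span}K}W'\|_F$ for any $W'$. Apply Lemma \ref{le:select} to the maps $\Pi_K$ with $\gamma=(H/nr)^{1/4}$, which tends to zero. This gives the upper bound on $\cR(\cN)$.

For the matching lower bound, fill $r$ parallel fibers with parameters in $[0,\lambda]$ and set all other entries to zero. The squared norm is at most $\lambda^2nr=o(N)$. Apply Lemma \ref{le:vt}, and then let $\lambda\to\infty$.

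For $\cS$, put $p=\lceil r^{1/(d-1)}\rceil=o(n)$ and $g=B\sqrt y/2$, so that $n/g^2\to0$. Choose $r$ points $z\in\{1,\dots,p\}^d$ whose coordinate sums are divisible by $p$. No two of them differ in exactly one coordinate. Set
\[
M=g\sum_z\ \bigotimes_{j=1}^d\big(e_{z_j}+x_{zj}/g\big),
\]
where the vectors $x_{zj}$ vanish in the first $p$ coordinates and have independent parameters in $[-\lambda/2,\lambda/2]$ elsewhere. For $i>p$, the $i$th coordinate of $x_{zj}$ is the entry of $M$ at the position obtained from $z$ by changing $z_j$ to $i$. So Lemma \ref{le:vt} applies with $\nu=d(n-p)r$ and $1+\eta=(1+n\lambda^2/g^2)^d\to1$. The terms are independent, and
\[
\|\E M\|_F=g\sqrt r=\tfrac12B\sqrt N,\qquad\E\|M-\E M\|_F^2\le rg^2\eta=o(N).
\]
Thus $M\in\cS$ with probability tending to one. Let $\lambda\to\infty$.
\end{proof}

\subsection{Random tensors}

Inequality (\ref{tfit}) also limits exact factorizations. The following result allows either $n$ or $d$ to grow.

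\begin{Theorem}\label{th:rank}
Let the entries of $T$ be independent copies of a bounded, nonconstant, nonnegative random variable. For each $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$ and on this variable, such that
\[
\frac{n^d}{\max\{(1+\varepsilon)n,\ C_\varepsilon\log^5d\}}\le\rank_+T\le n^{d-1}
\]
with probability tending to one as $n^d\to\infty$. In particular, if $\log d=o(n^{1/5})$, then $\rank_+T/n^{d-1}\to1$ in probability.
\end{Theorem}

\begin{proof}
Take $M=\E T$, so that $B$ and $L$ depend only on the distribution. With probability tending to one, the following three facts hold: $T\ne0$; inequality (\ref{tfit}) is valid for all $r\le N/n$; and $\|W\|_F\ge\sqrt N-CN^{3/8}$, by (\ref{F2}). Take $r=\rank_+T$ and $S=T$. Since $N^{3/4}\le2H$, we get $\sqrt N\le\sqrt{nr}+C\sqrt H$. Dividing by $\sqrt r$ and using $n\le y$ gives
\[
\sqrt y\le\sqrt n+Cy^{3/8}\log y\,\sqrt{\log(dy)} .
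\]
If $y>(1+\varepsilon)n$, this implies $y^{1/4}\le C_\varepsilon\log^3y\,\log d$. Since $\log^3y\le Cy^{1/20}$, we conclude that $y\le C_\varepsilon\log^5d$ after enlarging $C_\varepsilon$.
\end{proof}

\textbf{Remark 4}: The generic rank over $\mathbb C$ is asymptotic to $n^d/(d(n-1)+1)$ \cite{AOP}, and this is the lower bound that a dimension count gives for $\rank_+T$ when the entries have a density. For fixed $d$ and large $n$ the true value is $d$ times larger. Thus, of the typical nonnegative ranks found in \cite{QCL,SMS}, those near the top of the range take up almost all the volume of the cube $[0,1]^N$. For $n=2$ the theorem gives a lower bound of order $2^d/\log^5d$, against a generic rank of about $2^d/d$.

\section{Conclusion}

When the rank is large compared with the strength of the signal, a nonnegative factorization absorbs no more noise, to leading order, than a model with one free vector per term. For matrices this holds at every stationary point. It reverses the comparison (\ref{chain}) for square matrices once errors are measured against the signal, and it yields the exact minimax constant for $ab\ll\sqrt r$. When $m$ and $n$ are comparable, that constant no longer holds for $ab\gg\sqrt r$. For tensors the gain grows with the order.

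The results have limits. The constant $\theta$ produced by our proofs is very small, so the statements are asymptotic in nature. We have not shown that a descent method reaches a point that fits as well as the signal, although Remark 1 bounds the error of any stationary point that it does reach. The comparison is with $A_r$, and not with its nonnegative part $[A_r]_+$, which is also considered in \cite{HVB}. We do not know whether the error $\sigma^2mr$ can be attained in polynomial time, or whether Theorem \ref{th:stat} extends to all stationary points of the tensor problem.

\end{document}
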